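\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D}
\newcommand{\W}{\mathcal W}
\newcommand{\G}{\mathcal G}
\newcommand{\NN}{\mathcal N}
\newcommand{\K}{\mathfrak K}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\hL}{\widehat{\mathcal L}}
\newcommand{\hu}{\widehat u}
\newcommand{\ha}{\widehat a}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Optimal sample size and width of physics-informed neural networks for linear second order elliptic PDEs}
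\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiao et al.\ proved that physics-informed neural networks (PINNs) with $\mathrm{ReLU}^3$ activation approximate a $C^3$ solution of an elliptic Dirichlet problem to accuracy $\epsilon$ in $H^{1/2}$, using width $O(\epsilon^{-d})$ and $O(\epsilon^{-2d-4-\delta})$ random samples. We determine the optimal exponents. For $d\ge3$, $C^2$ coefficients and a solution in $H^3$, it suffices to take width $O(\epsilon^{-d/5-\delta})$, $O(\epsilon^{-2d/5-\delta})$ interior samples and $O(\epsilon^{-2(d-1)/5-\delta})$ boundary samples. Apart from $\delta$, none of the three exponents can be lowered for networks of fixed depth. The bound holds for every minimizer of a reweighted least squares loss under a Sobolev norm constraint, and extends to other smoothness orders and error norms. If the interior weights are equal and the networks are constrained only in $C^2$, then $O(\epsilon^{-4d/5-\delta})$ samples suffice for most widths in a prescribed range when $d\ge6$. For merely continuous leading coefficients, the exponent $2d/5$ is attained after one correction step.
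\end{abstract}

\noindent\textbf{Key words.} PINNs, $\mathrm{ReLU}^3$ neural network, duality, sample complexity, lower bounds.

\section{Introduction}
Finite element methods for elliptic equations come with sharp error estimates, but they need a mesh, which is hard to build in high dimension. PINNs \cite{RPK} avoid the mesh by fitting a neural network to the equation and the boundary condition at sampled points. A basic question is how many points, and how large a network, a given accuracy requires.

Jiao, Lai, Li, Lu, Wang, Wang and Yang \cite{J} gave a nonasymptotic answer for the Dirichlet problem in dimension $d$. If the solution is in $C^3$, then $\mathrm{ReLU}^3$ networks of width $O(\epsilon^{-d})$, trained on $O(\epsilon^{-2d-4-\delta})$ samples, have expected $H^{1/2}$ error at most $\epsilon$. Localization improves the rate for smoothness $s$ to $N^{-(s-2)/(d+2s-4)}$ in the sample size $N$; see \cite{Lu,Tep} for exact boundary conditions and \cite{XLH} for the boundary penalty. At $s=3$ this expression corresponds to $\epsilon^{-d-2}$ samples. For exact data at deterministic points, Bonito, DeVore, Petrova and Siegel \cite{BDPS} found the optimal recovery rates in $H^1$ and losses that attain them. For a Lipschitz right-hand side these require $\epsilon^{-d}$ points. Estimates based on inverse inequalities are given in \cite{LMS,MSZ}.

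These analyses control the error through a Lebesgue norm, or a stronger norm, of the interior residual. The $H^{1/2}$ error depends only on a norm of order $-3/2$ of that residual. We show that for a trained network on random points this norm is smaller by a power of the resolution.

\medskip
\noindent\textbf{Contributions and main results.}
We state them here for smoothness $3$ and accuracy $\epsilon$ in $H^{1/2}$. The number $\delta>0$ is arbitrary, the depth is $\lceil\log_2d\rceil+O(\log(d/\delta))$, and the boundary term of the loss carries a scalar weight. The first three items assume $C^2$ coefficients.
\begin{itemize}
\item Let $d\ge3$ and $u^*\in H^3(\Omega)$. It suffices to take width $\W$, $N$ interior samples and $M$ boundary samples with
\[
\W=O(\epsilon^{-d/5-\delta}),\qquad N=O(\epsilon^{-2d/5-\delta}),\qquad M=O(\epsilon^{-2(d-1)/5-\delta});
\]
see Theorem \ref{main} and Corollary \ref{cor}. The samples are independent and uniform, all parameters are trained, and any larger width is allowed. The networks obey a Sobolev norm constraint, and the interior Monte Carlo weights are multiplied by explicit factors $1+o(1)$. Without these factors, $N=O(\epsilon^{-(2d+6)/5-\delta})$ suffices.
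\item The exponents of $N$ and $M$ are optimal among all randomized adaptive algorithms, and that of $\W$ among $\mathrm{ReLU}^3$ networks of any fixed depth. For $N$ and $\W$ this is already true for $C^3$ solutions. See Theorem \ref{lower}.
\item Let $u^*\in C^3(\bar\Omega)$. Keep equal interior weights and constrain only the $C^2$ norm, as in \cite{J}, with a larger radius. For most widths in a prescribed range, the sample exponent is then $8d/(4+\min\{d,6\})+\delta$; see Theorem \ref{c2}. For small $\delta$ this is below $d+2$ for all $d\ge2$, and it equals $4d/5+\delta$ for $d\ge6$.
\item For the coefficients of \cite{J}, which are only continuous or bounded, Theorem \ref{main} gives accuracy $\epsilon$ even in $H^2$ with $O(\epsilon^{-d-\delta})$ samples. If $u^*\in C^3(\bar\Omega)$ and $d\ge3$, one correction step restores the optimal exponent $2d/5$ in $H^{1/2}$; see Theorem \ref{rough}.
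\end{itemize}

Several ideas come from earlier work. The boundary weight and the duality argument for least squares in linear spaces are due to Bramble and Schatz \cite{BS}. Heinrich \cite{H06,H09} showed that randomization improves the rates for elliptic problems and for approximation in negative norms. Our interior exponent is the one his theory gives for specially designed algorithms. Sobolev regularization of PINNs is studied in \cite{DBB}. Our weights are a local, symmetrized form of least squares control variates \cite{MN}. The pigeonhole argument over network sizes in Theorem \ref{c2} adapts an idea of B{\l}asiok et al.\ \cite{Bl} from multicalibration.

Section \ref{s2} introduces the method and decomposes the error. Sections \ref{s3} and \ref{s4} treat approximation and sampling. Section \ref{s5} proves the upper and lower bounds, and Section \ref{s6} concludes.

\section{The PINNs Method and Error Decomposition}\label{s2}

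\subsection{Preliminaries and the PINNs method}
Let $d\ge2$, and let $\Omega\subset[0,1]^d$ be a domain with smooth boundary $\Gamma$. Let $\NN(\D,\W)$ be the set of networks with $\D$ affine maps, at most $\W$ units in each of the $\D-1$ hidden layers, and activation $\varrho(x)=\max\{0,x\}^3$. It is closed under scalar multiplication, and
\begin{equation}\label{sum}
\NN(\D,\W)+\NN(\D,\W')\subset\NN(\D,\W+\W').
\end{equation}
The subset with $\|u\|_X\le\B$ is denoted by $\NN(\D,\W,\{X,\B\})$.

We write $\|v\|_t$ for the $H^t(\Omega)$ norm, defined as the least $H^t(\R^d)$ norm of an extension of $v$, and $|v|_t$ for the $H^t(\Gamma)$ norm. Thus $\|\cdot\|_0$ is the $L^2$ norm. We write $\|\cdot\|_\infty$ for the supremum norm. Fix a Stein extension operator $\mathsf E$, multiplied by a compactly supported cutoff. For $0<\ell\le1$, define $S_\ell v$ by truncating the Fourier transform of $\mathsf Ev$ to $|\xi|\le1/\ell$ and restricting the result to $\Omega$. Then
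\begin{equation}\label{smooth}
\|v-S_\ell v\|_a\lesssim\ell^{b-a}\|v\|_b,\qquad \|S_\ell v\|_b\lesssim\ell^{a-b}\|v\|_a\qquad(0\le a\le b).
\end{equation}

We study the problem
\begin{equation}\label{pde}
\A u:=-\sum_{i,j=1}^d a_{ij}u_{x_ix_j}+\sum_{i=1}^d b_iu_{x_i}+cu=f\ \text{ in }\Omega,\qquad eu=g\ \text{ on }\Gamma,
\end{equation}
with solution $u^*\in H^2(\Omega)$. The next assumption is in force throughout.

\begin{assumption}\label{A1}
The matrix $(a_{ij})$ is symmetric, uniformly elliptic and continuous on $\bar\Omega$. The functions $b_i,c$ are bounded and measurable, and $e\in C(\Gamma)$ has no zeros. The only $w\in H^2(\Omega)\cap H^1_0(\Omega)$ with $\A w=0$ is $w=0$.
\end{assumption}

The following one is used only where stated. Some smoothness is also implicit in the a priori estimate quoted in \cite{J}, where the $a_{ij}$ multiply elements of $H^{-3/2}$.

\begin{assumption}\label{A2}
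$a_{ij},b_i,c\in C^2(\bar\Omega)$.
\end{assumption}

Let $X_1,\dots,X_N$ be uniform on $\Omega$ and $Y_1,\dots,Y_M$ uniform on $\Gamma$, all independent. Given weights $\omega_i>0$, put
\[
IF=\int_\Omega F,\qquad QF=\sum_{i=1}^N\omega_iF(X_i),\qquad Q_\Gamma F=\frac{|\Gamma|}M\sum_{j=1}^MF(Y_j).
\]
We use either the \emph{equal weights} $\omega_i=|\Omega|/N$, for which $Q$ is written $Q_0$, or the \emph{calibrated weights} of Section \ref{cal}. For a small resolution parameter $h>0$, the loss is
\begin{equation}\label{loss}
\hL(u)=Q\big((\A u-f)^2\big)+h^{-3}Q_\Gamma\big((eu-g)^2\big).
\end{equation}
Equivalently, $\hL(u)=\tn{u-u^*}^2$, where
\[
\ha(w,v)=Q(\A w\,\A v)+h^{-3}Q_\Gamma(e^2wv),\qquad \tn w^2=\ha(w,w).
\]
A \emph{$\gamma$-minimizer} over a class $\mathcal P$ is any $\hu\in\mathcal P$, measurable in the samples, with $\hL(\hu)\le\inf_{\mathcal P}\hL+\gamma$. As in \cite{J}, we do not study how it is computed.

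Constants in $\lesssim$ may depend on $\Omega$, $\A$, $e$, the Sobolev indices, the depth, and the parameters $R,\eta$ introduced below. They do not depend on $h,\ell,N,M,\W$ or the samples. We always take $h$ sufficiently small in terms of the same fixed quantities.

\subsection{Error decomposition}
By the theory of strong solutions \cite[Theorems 9.15 and 9.19]{GT}, the Fredholm alternative and interpolation, the map $w\mapsto(\A w,w|_\Gamma)$ is an isomorphism
\begin{equation}\label{iso}
H^{2+\theta}(\Omega)\to H^\theta(\Omega)\times H^{3/2+\theta}(\Gamma)
\end{equation}
for $\theta=0$, and under Assumption \ref{A2} for $0\le\theta\le2$. We write its inverse as $(r,\beta)\mapsto\G_0r+\G_1\beta$. Let
\[
V_\theta=\{v\in H^{2+\theta}(\Omega):\ v|_\Gamma=0,\ \|v\|_{2+\theta}\le1\}.
\]

\begin{lemma}\label{dual}
Let Assumption \ref{A2} hold, $\frac12\le t\le2$ and $\theta=2-t$. For $w\in H^2(\Omega)$,
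\[
\|w\|_t\lesssim\sup_{v\in V_\theta}I(\A w\,\A v)+|w|_{t-1/2}.
\]
\end{lemma}
\begin{proof}
The formal adjoint $\A^*$ satisfies Assumption \ref{A1}, since its Dirichlet kernel is orthogonal to $\A(H^2\cap H_0^1)=L^2$. So there is $z\in H^2\cap H^1_0$ with $\A^*z=w$ and $\|z\|_2\lesssim\|w\|_0$. With $\mathbf n$ the outer normal, Green's formula gives
\[
\|w\|_0^2=\int_\Omega z\,\A w-\int_\Gamma w\,(a\nabla z)\cdot\mathbf n\lesssim\big(\|\A w\|_{(H^2(\Omega))'}+|w|_{-1/2}\big)\|w\|_0 .
\]
Hence the inverse of \eqref{iso} extends to a bounded map $(H^2(\Omega))'\times H^{-1/2}(\Gamma)\to L^2(\Omega)$. Interpolating with the case $\theta=0$ of \eqref{iso}, see \cite[Chapter 1]{LM}, we get
\[
\|w\|_t\lesssim\|\A w\|_{(H^\theta(\Omega))'}+|w|_{t-1/2}.
\]
Finally, each $z\in H^\theta(\Omega)$ equals $\A\G_0z$, and $\|\G_0z\|_{2+\theta}\lesssim\|z\|_\theta$.
\end{proof}

For $v\in V_\theta$, let $v_\ell$ be $S_\ell v$ minus the harmonic function with the same trace. Subtracting the harmonic extension of the trace is a bounded operation on $H^b(\Omega)$ for every $b\ge1$, and it leaves $v$ unchanged. Thus \eqref{smooth} gives
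\begin{equation}\label{test}
v_\ell|_\Gamma=0,\qquad\|v-v_\ell\|_2\lesssim\ell^\theta,\qquad\|v_\ell\|_b\lesssim\ell^{2+\theta-b}\quad(b\ge2+\theta).
\end{equation}

\begin{proposition}\label{dec}
In the setting of Lemma \ref{dual}, let $u\in C^2(\bar\Omega)$, $w=u-u^*$ and $r=\A w$. Then
\[
\|w\|_t\lesssim\underbrace{h^\theta\|r\|_0+|w|_{t-1/2}}_{\mathcal E_{res}}
+\underbrace{\sup_{v\in V_\theta}|\ha(w,v_h)|}_{\mathcal E_{gal}}
+\underbrace{\sup_{v\in V_\theta}|(I-Q)(r\,\A v_h)|}_{\mathcal E_{sta}}.
\]
\end{proposition}
\begin{proof}
Since $v_h$ vanishes on $\Gamma$,
\[
I(r\A v)=I\big(r\A(v-v_h)\big)+\ha(w,v_h)+(I-Q)(r\A v_h).
\]
Apply Lemma \ref{dual} and \eqref{test}.
\end{proof}

The $L^2$ residual enters with the small factor $h^\theta$. The term $\mathcal E_{gal}$ measures the failure of Galerkin orthogonality. It would vanish for a minimizer over a linear space containing the $v_h$, but for networks it has to be estimated.

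\section{Approximation Error}\label{s3}
A network of width $\W$ has about $\W^2$ parameters. The next construction uses this to represent splines exactly. For the analogous gain with ReLU networks, see \cite{LSYZ}.

\begin{theorem}\label{app}
Let $m=3^\mu$ with $\mu\ge1$ an integer, let $0\le k<m$ be an integer, and put $\D=\lceil\log_2d\rceil+\mu+2$. For $v\in H^m(\Omega)$ and every integer $n\ge1$ there is $\phi\in\NN(\D,Cn^{d/2})$ with $\|v-\phi\|_k\lesssim n^{k-m}\|v\|_m$.
\end{theorem}
\begin{proof}
Let $B_i$, $-m\le i<n$, be the B-splines of degree $m$ with knots $i/n,\dots,(i+m+1)/n$. A tensor product spline quasi-interpolant of $\mathsf Ev$ on $[0,1]^d$ has the stated error \cite{Baz}. So it suffices to represent every such spline on $[0,1]^d$.

Put $q=\lceil\sqrt n\rceil$ and
\[
\chi_a=\sum_{aq-m\le i<(a+1)q+m}B_i,\qquad \pi_b=\sum_{i\equiv b\ (\mathrm{mod}\ q+2m)}B_i .
\]
On $[0,1]$ we have $\sum_iB_i=1$, and $B_iB_{i'}=0$ for $|i-i'|>m$. Hence $\chi_{\lfloor i/q\rfloor}$ equals one where $B_i\neq0$, and annihilates every other B-spline in the residue class of $i$. That is,
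\[
B_i=\chi_{\lfloor i/q\rfloor}\,\pi_{i\bmod(q+2m)}.
\]
Every tensor product spline therefore has the form
\[
\sum_{\mathbf a}\chi_{\mathbf a}(x)\Big(\sum_{\mathbf b}c_{\mathbf{ab}}\pi_{\mathbf b}(x)\Big),\qquad
\chi_{\mathbf a}(x)=\prod_{j=1}^d\chi_{a_j}(x_j),\quad\pi_{\mathbf b}(x)=\prod_{j=1}^d\pi_{b_j}(x_j),
\]
where $\mathbf a$ and $\mathbf b$ each take $O(n^{d/2})$ values.

The first $\mu$ hidden layers compute the $O(n)$ truncated powers $(nx_j-i)_+^m$ by iterating $\varrho$. All univariate factors are linear combinations of these. One hidden layer with eight units multiplies two numbers, because
\[
x^3=\varrho(x)-\varrho(-x),\qquad 6x^2+2=(x+1)^3-(x-1)^3,\qquad 4xy=(x+y)^2-(x-y)^2.
\]
So $\lceil\log_2d\rceil$ further layers give all $\chi_{\mathbf a}$ and $\pi_{\mathbf b}$. One more layer multiplies each $\chi_{\mathbf a}$ by its bracket. Every layer has $O(n+n^{d/2})=O(n^{d/2})$ units.
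\end{proof}

From now on, fix $s\ge2$ and $\eta\in(0,1)$. Choose integers $k$ and $m=3^\mu$, and the depth, such that
\begin{equation}\label{par}
k\ge s,\qquad \eta(k-2-\tfrac d2)\ge5+\tfrac d2,\qquad\eta(m-k)\ge k+4,\qquad\D=\lceil\log_2d\rceil+\mu+2 .
\end{equation}
In particular $H^k(\Omega)\subset C^2(\bar\Omega)$. Put $\tau=h^{1+\eta}$.

\begin{corollary}\label{app2}
(a) If $h\le\ell\le1$ and $\|v\|_m\lesssim\ell^{2-m}$, then $\|v-\phi\|_{C^2}\lesssim h^6$ for some $\phi\in\NN(\D,C(\ell h^\eta)^{-d/2})$.

(b) If $\W\ge Ch^{-(1+2\eta)d/2}$ and $\|u\|_k\le\B$, then $\|u-\phi\|_{C^2}\lesssim h^{k+3}\B$ for some $\phi\in\NN(\D,\W,\{H^k,\B\})$.
\end{corollary}
\begin{proof}
(a) Take $n=\lceil(\ell h^\eta)^{-1}\rceil$ in Theorem \ref{app}. The $H^k$ error is $\lesssim h^{\eta(m-k)}\ell^{2-k}\le h^6$.

(b) Take the extension of $u$ of least $H^k$ norm and truncate its Fourier transform to $|\xi|\le1/\tau$. The result $u_1$ satisfies
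\[
\|u_1\|_k\le\B,\qquad\|u_1\|_m\lesssim\tau^{k-m}\B,\qquad\|u-u_1\|_{C^2}\lesssim\tau^{k-2-d/2}\B\le h^{k+3}\B.
\]
Apply Theorem \ref{app} to $(1-h^{k+3})u_1$ with $n=\lceil h^{-1-2\eta}\rceil$. The $H^k$ error is at most $Ch^{k+4}\B\le h^{k+3}\B$, so the network has $H^k$ norm at most $\B$.
\end{proof}

\section{Statistical Error}\label{s4}
In Sections \ref{sob} and \ref{cal} we assume that $N$ is even and
\begin{equation}\label{NM}
N\ge h^{-(1+2\eta)d},\qquad M\ge h^{-(1+2\eta)(d-1)}.
\end{equation}
Then $\vartheta:=(h^{-d}N^{-1}\log N)^{1/2}$ tends to zero with $h$.

\subsection{Sampling of Sobolev functions}\label{sob}
For $0\le\theta\le\frac32$, define a Hilbert norm on $H^k(\Omega)$ and a constant by
\[
[v]_\theta^2=\|v\|_{2+\theta}^2+h^{2(k-2-\theta)}\|v\|_k^2,\qquad
\K_\theta=\int_{|\xi|\le1/h}(1+|\xi|)^{-2\theta}d\xi .
\]
We have $[v]_0\le[v]_\theta$, $\K_\theta\le\K_0\lesssim h^{-d}$ and $\K_\theta\lesssim\max\{1,h^{2\theta-d}\}\log(1/h)$. Moreover,
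\begin{equation}\label{point}
\|v\|_{C^2}^2\lesssim\K_\theta[v]_\theta^2,\qquad
\|v\|_{L^\infty(\Gamma)}^2\lesssim h^{1-d}\big(|v|_0^2+h^{2k-1}\|v\|_k^2\big).
\end{equation}
The first bound is the Cauchy--Schwarz inequality for the Fourier integral of $\mathsf Ev$, split at $|\xi|=1/h$. The second is the same argument in charts of $\Gamma$, together with the trace theorem. Both hold for all $0<h\le1$.

\begin{lemma}[{\cite[Lemma 1]{Ol}}]\label{oliv}
Let $y_1,\dots,y_n$ be i.i.d.\ in a separable Hilbert space, with $\|y_1\|^2\le\K$ and $\|\E\,y_1\otimes y_1\|\le1$. There is an absolute constant $c>0$ such that, for $0<x\le1$,
\[
\mathbb P\Big(\Big\|\frac1n\sum_{i=1}^ny_i\otimes y_i-\E\,y_1\otimes y_1\Big\|>x\Big)\le4n^2\exp(-cnx^2/\K).
\]
\end{lemma}

\begin{lemma}\label{samp}
With probability at least $1-Ch^k$, all $v,v'\in H^k(\Omega)$ satisfy
\begin{align}
|(I-Q_0)(\A v\,\A v')|&\lesssim\vartheta\,[v]_0[v']_0,\label{sa}\\
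|v|_0^2&\lesssim Q_\Gamma(v^2)+h^{2k-1}\|v\|_k^2.\label{sb}
\end{align}
\end{lemma}
\begin{proof}
Let $y_i$ represent the functional $v\mapsto\A v(X_i)$ in the norm $[\cdot]_0$. Then $\|y_i\|^2\lesssim h^{-d}$ by \eqref{point}, and $\E\langle y_i,v\rangle^2\lesssim[v]_0^2$. After rescaling by a constant, Lemma \ref{oliv} with $x=C\vartheta$ gives \eqref{sa} outside an event of probability $4N^{-k}$.

For \eqref{sb}, use the functionals $v\mapsto v(Y_j)$ and the squared norm $|v|_0^2+h^{2k-1}\|v\|_k^2$. Now $\K\lesssim h^{1-d}$. Taking for $x$ a small constant bounds $|v|_0^2-Q_\Gamma(v^2)$ by half of the squared norm.
\end{proof}

\subsection{Calibrated weights}\label{cal}
Take a maximal $\tau$-separated subset of $\{x\in\Omega:\operatorname{dist}(x,\Gamma)\ge\tau\}$ and partition $\Omega$ into its Voronoi cells $K$. Each cell contains a ball of radius $\tau/2$ and lies in the concentric ball of radius $3\tau$. Let $\Pi$ be the space of functions that are polynomials of degree at most $2k$ on each cell. Equivalence of norms on polynomials gives
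\begin{equation}\label{nik}
\sup_Kp^2\lesssim\tau^{-d}\int_Kp^2\qquad(p\in\Pi).
\end{equation}

Let $P$ be the uniform probability measure on $\Omega$, and let $P_1,P_2$ be the empirical measures of the two halves of the interior sample. Let $\Phi$ be the column vector of an $L^2(P)$-orthonormal basis of $\Pi$ in which each element is supported in one cell. Put $G_l=P_l(\Phi\Phi^\top)$. Let $\mathcal C$ be the event that $\|G_l-\mathrm{Id}\|\le h^{\eta/2}$ for $l=1,2$. On $\mathcal C$ the calibrated weights are
\begin{equation}\label{weights}
\omega_i=\frac{|\Omega|}N\Big(1+\Phi(X_i)^\top G_l^{-1}(P-P_{3-l})\Phi\Big)\qquad\text{for $X_i$ in half $l$.}
\end{equation}
Off $\mathcal C$ they are the equal weights. They do not depend on $\A$, $f$ or $g$.

\begin{lemma}\label{calib}
For the calibrated weights the following hold.

(a) $\mathbb P(\mathcal C)\ge1-Ch^k$, and $\omega_i=\frac{|\Omega|}N(1+O(h^{\eta/2}))$ for every sample.

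(b) $\E\big[1_{\mathcal C}\,|(I-Q)F|^2\big]\lesssim\|F\|_0^2/N$ for every fixed $F\in L^2(\Omega)$.

(c) Under Assumption \ref{A2}, on $\mathcal C$ we have $|(I-Q)(\A v\,\A v')|\lesssim h^2[v]_0[v']_0$ for all $v,v'\in H^k(\Omega)$.
\end{lemma}
\begin{proof}
(a) By \eqref{nik}, $|\Phi|^2\lesssim\tau^{-d}$. So Lemma \ref{oliv} and \eqref{NM} give the probability bound. The matrices $G_l$ are block diagonal, and for $X_i\in K$ only the block of $K$ enters \eqref{weights}. Write $1_K=c_K^\top\Phi_K$, where $|c_K|^2=P(K)\lesssim\tau^d$. Then $(P-P_l)\Phi_K=(\mathrm{Id}-G_{l,K})c_K$. So the correction in \eqref{weights} is $O(\tau^{-d/2}h^{\eta/2}\tau^{d/2})$.

(b) Let $T_lF=\Phi^\top G_l^{-1}P_l(\Phi F)$ be the least squares fit from $\Pi$ on half $l$. On $\mathcal C$, formula \eqref{weights} gives
\begin{equation}\label{cv}
\tfrac2{|\Omega|}(I-Q)F=(P-P_2)(F-T_1F)+(P-P_1)(F-T_2F).
\end{equation}
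Let $\mathcal C_1\supset\mathcal C$ be the event $\|G_1-\mathrm{Id}\|\le\frac12$. It depends only on the first half, and on it $P(T_1F)^2\le2P_1(T_1F)^2\le2P_1F^2$. Conditioning on the first half,
\[
\E\big[1_{\mathcal C_1}|(P-P_2)(F-T_1F)|^2\big]\le\tfrac2N\E\big[1_{\mathcal C_1}P(F-T_1F)^2\big]\le\tfrac{12}NPF^2 .
\]
The second term of \eqref{cv} is symmetric.

(c) By \eqref{cv}, $Q=I$ on $\Pi$. Put $\|F\|_*^2=\sum_K|K|\sup_KF^2$. The weights are positive and $Q1_K=|K|$, so both $|I(FF')|$ and $|Q(FF')|$ are at most $\|F\|_*\|F'\|_*$.

For $|\alpha|\le2$, apply the Bramble--Hilbert lemma to $D^\alpha\mathsf Ev\in H^{k-2}$ on the balls containing the cells. These balls have bounded overlap, and $k-2>d/2$. We obtain piecewise polynomials $p_\alpha$ of degree less than $k-2$ with
\[
\|D^\alpha v-p_\alpha\|_*\lesssim\tau^{k-2}\|v\|_k\le h^2[v]_0 .
\]
By \eqref{nik}, $\|p_\alpha\|_*\lesssim\|p_\alpha\|_0\lesssim[v]_0$. In $\A v$, replace $D^\alpha v$ by $p_\alpha$ and each coefficient by a cellwise affine approximation with error $O(\tau^2)$. This gives a piecewise polynomial $p$ of degree at most $k$ with $\|\A v-p\|_*\lesssim h^2[v]_0$ and $\|p\|_*\lesssim[v]_0$. Define $p'$ from $v'$ in the same way. Since $pp'\in\Pi$,
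\[
(I-Q)(\A v\,\A v')=(I-Q)\big((\A v-p)\A v'+p(\A v'-p')\big),
\]
and the claim follows.
\end{proof}

\subsection{Networks without a Sobolev constraint}
We first count sign patterns by the method of \cite{BHLM}, which is also used in \cite{J}. The sign of a number is $1$ if it is positive and $0$ otherwise.

\begin{lemma}\label{count}
Consider $n$ expressions, each a fixed polynomial of degree at most two in a real variable $y$ and in the values of $D^\alpha u,D^\alpha u'$, $|\alpha|\le2$, at no more than three fixed points. As $(u,u',y)$ ranges over $\NN(\D,\W)^2\times\R$, they produce at most $(Cn\W)^{C\W^2}$ sign vectors, where $C=C(d,\D)$.
\end{lemma}
\begin{proof}
There are $q\le C\W^2$ parameters. Any $n'$ polynomials of bounded degree in $q$ variables have at most $(Cn')^q$ sign vectors \cite[Theorem 8.3]{AB}. Suppose the signs of all preactivations in the earlier layers are fixed at all the points. Then the $O(n\W)$ preactivations of the next layer are polynomials of bounded degree in the parameters, and their signs split the current parameter set into at most $(Cn\W)^q$ parts. After $\D-1$ such steps, the chain rule shows that the $n$ expressions are polynomials of bounded degree on each part. Apply the sign bound once more.
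\end{proof}

\begin{lemma}\label{vc}
Let $u^*\in C^2(\bar\Omega)$, $M=N\ge\W\ge3$ and $\kappa=\W^2N^{-1}\log^3N$. With probability at least $1-C/N$ the following holds for all $u,u'\in\NN(\D,\W)$. If $G\in\{\A u,\A u-f\}$ and $G'\in\{\A u',\A u'-f\}$, then
\begin{equation}\label{vc1}
|(I-Q_0)(GG')|\lesssim\sqrt\kappa\,\|GG'\|_0+\kappa\|GG'\|_\infty ,
\end{equation}
and consequently
\begin{equation}\label{vc2}
|(I-Q_0)G^2|\le\tfrac12\|G\|_0^2+C\kappa\|G\|_\infty^2 .
\end{equation}
The analogue of \eqref{vc2} holds on $\Gamma$ for $G=u-u^*$.
\end{lemma}
\begin{proof}
Put $F=GG'$ and $\kappa_0=\W^2N^{-1}\log N$. By Lemma \ref{count}, the sets $U=\{\pm F>y\}$ cut out at most $\exp(CN\kappa_0)$ subsets of any $2N$ points. Let $P_N$ be the empirical measure. The relative Vapnik--Chervonenkis inequalities \cite[Theorem 5.1]{BBL} give, with the stated probability and for all these sets,
\[
|P(U)-P_N(U)|\lesssim\sqrt{\kappa_0P(U)}+\kappa_0 .
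\]
Integrate over $0<y<\|F\|_\infty$. Use $P(U)\le1$ for $y<\|F\|_\infty/N$, and $\sqrt{P(U)}\lesssim\|F\|_0/y$ otherwise. This gives \eqref{vc1}. Then \eqref{vc2} follows from $\|G^2\|_0\le\|G\|_\infty\|G\|_0$ and Young's inequality. The proof on $\Gamma$ is the same.
\end{proof}

\section{Convergence Rates for the PINNs}\label{s5}

\subsection{The optimal rate}
Put $\nu(t)=\min\{s-t,\ s-2+d/2\}$. For $d\ge3$ and $t\ge\frac12$ this is $s-t$.

\begin{theorem}\label{main}
Let $s\ge2$ and $\|u^*\|_s\le R$. Let $k,\D$ satisfy \eqref{par}, let $N$ be even, and let $N,M$ satisfy \eqref{NM}. For a sufficiently large constant $C_0$, take
\[
\mathcal P=\NN(\D,\W,\{H^k,\B\}),\qquad\B=C_0Rh^{s-k},\qquad\W\ge C_0h^{-(1+2\eta)d/2}.
\]
Let $\hu$ be any $h^{2s-1}$-minimizer of \eqref{loss} over $\mathcal P$, and let $\frac12\le t\le2$.

(i) With equal or calibrated weights, $\E\|\hu-u^*\|_{H^2(\Omega)}\lesssim h^{s-2}$.

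(ii) Under Assumption \ref{A2}, with calibrated weights, $\E\|\hu-u^*\|_{H^t(\Omega)}\lesssim h^{\nu(t)}$.

(iii) Under Assumption \ref{A2}, with equal weights,
\[
\E\|\hu-u^*\|_{H^t(\Omega)}\lesssim h^{s-t}+h^{s-2}\big(h^{-d}N^{-1}\log N\big)^{1/2}.
\]
\end{theorem}
\begin{proof}
Put $\rho=h^{s-2}$ and $\theta=2-t$, so that $\B\asymp\rho h^{2-k}$. Put $\bar u=S_hu^*$, $w=\hu-u^*$ and $\bar w=\hu-\bar u$. By Lemma \ref{calib}(a), $\frac12Q_0\le Q\le2Q_0$ on nonnegative functions.

\emph{Step 1: comparison with the Sobolev ball.}
By \eqref{smooth}, the inequality $|v|_0^2\lesssim\|v\|_0\|v\|_1$ and interpolation on $\Gamma$,
\begin{equation}\label{ubar}
\|\bar u\|_k\le\B/2,\qquad\|\bar u-u^*\|_2\lesssim\rho,\qquad|\bar u-u^*|_{t-1/2}\lesssim\rho h^{2-t}\quad(\tfrac12\le t\le2).
\end{equation}
Hence $Z=\rho+\tn{\bar u-u^*}$ satisfies $\E Z^2\lesssim\rho^2$.

We have $\tn v\lesssim h^{-3/2}\|v\|_{C^2}$. So Corollary \ref{app2}(b) gives, for every $u$ with $\|u\|_k\le\B$,
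\[
\hL(\hu)\le\big(\hL(u)^{1/2}+C\rho h^3\big)^2+\rho^2h^3 .
\]
Taking $u=\bar u$ shows that $\tn w+\tn{\bar w}\lesssim Z$. It follows that
\begin{equation}\label{ball}
\hL(\hu)\le\hL(u)+CZ^2h^3\qquad\text{whenever }\|u\|_k\le\B .
\end{equation}
Indeed, this is trivial if $\hL(u)\ge\hL(\hu)$, and otherwise $\hL(u)^{1/2}\lesssim Z$.

We now work on the event of Lemma \ref{samp}, intersected with $\mathcal C$ if the weights are calibrated. Since always $\|w\|_2\lesssim h^{s-k}$, the complement contributes $O(h^s)$ to the expected error.

\emph{Step 2: the residual term.}
By \eqref{sb}, $|\bar w|_0^2\lesssim h^3Z^2+h^{2k-1}\B^2\lesssim h^3Z^2$. Also $|\bar w|_{k-1/2}\lesssim\B\lesssim Zh^{2-k}$. Interpolation gives $|\bar w|_{t-1/2}\lesssim Zh^{2-t}$ for all $t\in[\frac12,2]$. By \eqref{iso} and \eqref{sa},
\[
\|\bar w\|_2^2\lesssim\|\A\bar w\|_0^2+|\bar w|_{3/2}^2\lesssim Z^2+\vartheta\big(\|\bar w\|_2^2+\rho^2\big).
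\]
As $\vartheta$ is small, we obtain $[\bar w]_0\lesssim Z$. Together with \eqref{ubar}, this proves (i) and gives $\mathcal E_{res}\lesssim Zh^\theta$.

\emph{Step 3: the Galerkin term.}
Let $v\in V_\theta$. By \eqref{test} and \eqref{sa}, $[v_h]_\theta\lesssim1$ and $\tn{v_h}\lesssim1$. For a small constant $c_1>0$, the function $z=\pm c_1\rho h^{-\theta}v_h$ has $\|z\|_k\le\B/2$. So the convex combination $u=(1-h^3)\hu+h^3(\bar u+z)$ is admissible in \eqref{ball}. Since $u-u^*=w+h^3(z-\bar w)$,
\[
0\le2h^3\,\ha(w,z-\bar w)+h^6\tn{z-\bar w}^2+CZ^2h^3 .
\]
Because $\theta\le\frac32$, we have $h^3\tn z^2\lesssim\rho^2$. Thus $-\ha(w,z)\lesssim Z^2$ for both signs of $z$, which means
\[
\mathcal E_{gal}\lesssim Z^2h^\theta/\rho .
\]

\emph{Step 4: the statistical term.}
Write $\A w=\A\bar w+F$, where $F=\A(\bar u-u^*)$ is deterministic and $\|F\|_0\lesssim\rho$. With calibrated weights, $\A\bar w$ contributes $O(h^2Z)$ to $\mathcal E_{sta}$ by Lemma \ref{calib}(c). With equal weights it contributes $O(\vartheta Z)$ by \eqref{sa}.

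For the other part, let $(\psi_j)$ be an orthonormal basis of $(H^k(\Omega),[\cdot]_\theta)$. By \eqref{point}, $\sum_j(\A\psi_j)(x)^2\lesssim\K_\theta$ for all $x$. Since $[v_h]_\theta\lesssim1$,
\[
\sup_{v\in V_\theta}|(I-Q)(F\A v_h)|^2\lesssim\sum_j|(I-Q)(F\A\psi_j)|^2 .
\]
Apply Lemma \ref{calib}(b) to each term, or the usual variance bound for $Q_0$. The expectation of the sum over our event is
\[
\lesssim N^{-1}\sum_j\|F\A\psi_j\|_0^2\lesssim\rho^2\K_\theta/N .
\]

Insert Steps 2--4 into Proposition \ref{dec} and use $\E Z^2\lesssim\rho^2$. With calibrated weights this gives
\[
\E\|w\|_t\lesssim\rho\big(h^\theta+\sqrt{\K_\theta/N}\big),
\]
and with equal weights there is an additional term $\rho\vartheta$. Now $\K_\theta/N\lesssim h^{\min\{2\theta,d\}}$ yields (ii), and $\K_\theta/N\lesssim\vartheta^2$ yields (iii).
\end{proof}

\begin{corollary}\label{cor}
Let Assumption \ref{A2} hold, $\|u^*\|_{H^3(\Omega)}\le R$ and $\delta>0$. If $d\ge3$, the method of Theorem \ref{main} with calibrated weights achieves $\E\|\hu-u^*\|_{H^{1/2}(\Omega)}\le\epsilon$ with depth independent of $\epsilon$ and
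\[
\W=O(\epsilon^{-d/5-\delta}),\qquad N=O(\epsilon^{-2d/5-\delta}),\qquad M=O(\epsilon^{-2(d-1)/5-\delta}).
\]
If $d=2$, it does so with $N=O(\epsilon^{-1-\delta})$ and $\W,M=O(\epsilon^{-1/2-\delta})$. With equal weights and any $d\ge2$, the displayed $\W,M$ and $N=O(\epsilon^{-(2d+6)/5-\delta})$ suffice.
\end{corollary}
\begin{proof}
Take $s=3$, $t=\frac12$ and $\eta$ a small multiple of $\delta/d$. With calibrated weights take $h=c\epsilon^{1/\nu(1/2)}$. With equal weights take $h=c\epsilon^{2/5}$ and $N\asymp h^{-3-(1+2\eta)d}$.
\end{proof}

\subsection{Networks constrained only in $C^2$}
Step 1 above used that the class is dense, to high accuracy, in a convex set. We have no such property for narrow networks in a $C^2$ ball. Instead, we use that the minimal loss cannot drop quickly at many different widths.

\begin{theorem}\label{c2}
Let Assumption \ref{A2} hold and $\|u^*\|_{C^3(\bar\Omega)}\le R$. Let $\D$ be as in \eqref{par} with $s=3$, let $h=2^{-J}$, and use equal weights. For a sufficiently large $C_0$, put
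\[
\W_0=\lceil C_0h^{-(1+\eta)d/2}\rceil,\qquad\B_0=h^{1-d/2-\eta},\qquad N=M\ge h^{-2d-(d+3)\eta}.
\]
Let $\hu_\W$ be any $(h^2/\W_0)$-minimizer over $\mathcal P_\W=\NN(\D,\W,\{C^2(\bar\Omega),\B_0\W/\W_0\})$. Then
\[
\frac1{\W_0}\sum_{\W=\W_0}^{2\W_0-1}\E\|\hu_\W-u^*\|_{H^{1/2}(\Omega)}\lesssim J^2h^{1+\min\{d,6\}/4}.
\]
Consequently, for every $\delta>0$, expected error $\epsilon$ is reached with $N=M=O(\epsilon^{-8d/(4+\min\{d,6\})-\delta})$, for all but a fraction $o(1)$ of the widths in this range.
\end{theorem}
\begin{proof}
\emph{Step 1: the slope of the minimal loss.}
Let $L(\W)=\inf_{\mathcal P_\W}\hL$, a nonnegative and nonincreasing function of $\W$. By \eqref{point} with $\theta=1$, $\|S_hu^*\|_{C^2}\lesssim\sqrt J\,h^{1-d/2}=o(\B_0)$. So the approximant of $S_hu^*$ from Corollary \ref{app2}(a) lies in $\mathcal P_{\W_0}$. By the error bounds in \eqref{ubar}, $\E L(\W_0)\lesssim h^2$. Define
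\[
\Lambda(\W)=\sup_{i\ge1}\frac{L(\W)-L(\W+i)}i,\qquad Z_\W^2=h^2+L(\W_0)+\W_0\Lambda(\W).
\]
Rounding each $i<\W_0$ up to a power of two gives
\[
\Lambda(\W)\le\frac{L(\W_0)}{\W_0}+2\sum_{1\le2^l<2\W_0}\frac{L(\W)-L(\W+2^l)}{2^l}.
\]
For fixed $l$, the sum of the last quotient over $\W\ge\W_0$ telescopes and is at most $L(\W_0)$. Hence
\begin{equation}\label{avg}
\frac1{\W_0}\sum_{\W=\W_0}^{2\W_0-1}\E Z_\W^2\lesssim Jh^2 .
\end{equation}
Fix $\W\in[\W_0,2\W_0)$, and write $Z=Z_\W$, $w=\hu_\W-u^*$ and $r=\A w$. Then $\tn w\le Z$ and $\|w\|_{C^2}\lesssim\B_0$.

\emph{Step 2: approximate orthogonality.}
Let $\phi\in\NN(\D,\W')$ and $x\in\R$. By \eqref{sum}, $\hu_\W+x\phi\in\mathcal P_{\W+i}$ for $i=\W'+\lceil|x|\,\|\phi\|_{C^2}\W_0/\B_0\rceil$. Its loss is therefore at least $L(\W)-i\Lambda(\W)$, and so
\[
-2x\,\ha(w,\phi)-x^2\tn\phi^2\le Z^2\big(3\W'/\W_0+|x|\,\|\phi\|_{C^2}/\B_0\big).
\]
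Dividing by $|x|$ and optimizing over $x$ gives
\begin{equation}\label{orth}
|\ha(w,\phi)|\lesssim Z\sqrt{\W'/\W_0}\,\tn\phi+Z^2\|\phi\|_{C^2}/\B_0 .
\end{equation}

\emph{Step 3: the residual term.}
We work on the event of Lemma \ref{vc} for width $2\W_0$. Its complement contributes $O(\B_0/N)=O(h^3)$ to the expected error. We have $\kappa\le h^{d+2\eta}$, and hence $\kappa\B_0^2\le h^2$. So \eqref{vc2} gives $\|r\|_0\lesssim Z$. Comparing $w$ with its affine Taylor polynomial on a chart of $\Gamma$ of radius $h$ gives
\[
\|w\|_{L^\infty(\Gamma)}\lesssim h^{(1-d)/2}|w|_0+h^2\B_0 .
\]
The boundary version of \eqref{vc2} then yields $|w|_0^2\lesssim h^3Z^2+h|w|_0^2+h^6$. Thus $\mathcal E_{res}\lesssim Zh^{3/2}$.

\emph{Step 4: the remaining terms, scale by scale.}
For $v\in V_{3/2}$ write $v_h=\sum_{j=0}^J\zeta_j$, with $\zeta_0=v_1$ and $\zeta_j=v_{2^{-j}}-v_{2^{1-j}}$. Use \eqref{test}, and \eqref{point} with $\theta=0$ and $2^{-j}$ in place of $h$. This gives
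\[
\zeta_j|_\Gamma=0,\qquad\|\zeta_j\|_2\lesssim2^{-3j/2},\qquad\|\zeta_j\|_{C^2}\lesssim2^{j(d-3)/2},\qquad\|\zeta_j\|_m\lesssim2^{j(m-2)}.
\]
Corollary \ref{app2}(a) gives networks $\phi_j$ of width at most $(2^jh)^{d/2}\W_0$ with $\|\phi_j-\zeta_j\|_{C^2}\lesssim h^6$. Replacing $\zeta_j$ by $\phi_j$ changes $\ha(w,\zeta_j)$ and $(I-Q_0)(r\A\zeta_j)$ by $O(Zh^4)$. By \eqref{vc2},
\[
\tn{\phi_j}^2\lesssim2^{-3j}+\kappa2^{j(d-3)}+h^9\lesssim2^{-3j}.
\]
Therefore \eqref{orth} and \eqref{vc1} give
\begin{align*}
|\ha(w,\phi_j)|&\lesssim\big(Z(2^jh)^{d/4}+h^{-1}Z^2(2^jh)^{d/2}\big)2^{-3j/2},\\
|(I-Q_0)(r\A\phi_j)|&\lesssim(\sqrt\kappa Z+\kappa\B_0)2^{j(d-3)/2}\lesssim Z(2^jh)^{d/2}2^{-3j/2}.
\end{align*}
For $0\le j\le J$ we have $(2^jh)^{d/4}2^{-3j/2}\le h^{\min\{d,6\}/4}$. Since $Z\ge h$, Proposition \ref{dec} gives
\[
\|w\|_{1/2}\lesssim Jh^{-1}Z^2h^{\min\{d,6\}/4},
\]
and \eqref{avg} proves the bound. The last assertion follows from Markov's inequality in $\W$, with threshold $h^{1+\min\{d,6\}/4-\eta}$ and $\eta$ small.
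\end{proof}

\subsection{Continuous coefficients}
Without Assumption \ref{A2}, the test functions of the duality argument need not be smooth. The optimal number of samples can still be reached by a Monte Carlo correction of the PINN, in the spirit of \cite{H06}. The correction uses $\G_0$ and $\G_1$, so the following statement concerns sample size and not computational cost.

\begin{theorem}\label{rough}
Let $\|u^*\|_{C^3(\bar\Omega)},\|u^*\|_3\le R$, and let $\hu$ be as in Theorem \ref{main}(i) with $s=3$. From $\hu$, the values $g(Y_j)$, and the values of $f$ at $N$ new independent uniform points $X_i'$, one can construct $\tilde u$ with
\[
\E\|\tilde u-u^*\|_{H^{1/2}(\Omega)}\lesssim h^{\nu(1/2)}.
\]
For $d\ge3$, accuracy $\epsilon$ thus requires only $O(\epsilon^{-2d/5-\delta})$ samples in total.
\end{theorem}
\begin{proof}
Let $\mathcal F$ be the Fourier transform, and define $\psi_\xi\in L^2(\Omega)$ by $I(F\psi_\xi)=\mathcal F(\mathsf E\G_0F)(\xi)$ for $F\in L^2(\Omega)$. Let $\Psi(x)$ be the restriction to $\Omega$ of the inverse transform of $\xi\mapsto1_{|\xi|\le1/h}\psi_\xi(x)$. Then $S_h\G_0F=\int_\Omega F(x)\Psi(x)\,dx$. Choose $u_1$ with $\|u_1\|_{C^3}\le R$ and $eu_1=g$ at all $Y_j$; such a function exists because $u^*$ is one. With $r=\A\hu-f$, set
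\[
\tilde u=\hu+S_h\G_1\big((u_1-\hu)|_\Gamma\big)-\Xi,\qquad\Xi=\frac{|\Omega|}N\sum_{i=1}^Nr(X_i')\Psi(X_i').
\]
Put $w=\hu-u^*$ and $\beta=(u_1-u^*)|_\Gamma$. Since $w=\G_0r+\G_1(w|_\Gamma)$,
\[
\tilde u-u^*=(w-S_hw)+S_h\G_1\beta+(S_h\G_0r-\Xi).
\]
The first term has expected $H^{1/2}$ norm $O(h^{5/2})$, by \eqref{smooth} and Theorem \ref{main}(i).

The second term is always $O(1)$. By \eqref{NM} and a union bound, with probability $1-O(h^k)$ every point of $\Gamma$ is within $h$ of some $Y_j$. Then
\[
\|\beta\|_\infty\lesssim h\|\beta\|_{C^1}\lesssim h\|\beta\|_\infty^{2/3}\|\beta\|_{C^3}^{1/3}.
\]
So $\|\beta\|_\infty\lesssim h^3$, and by interpolation $\|\G_1\beta\|_2\lesssim|\beta|_{3/2}\lesssim h^{3/2}$. Let $c_*=\|c\|_\infty$, and solve $(\A+c_*)y=0$ with $y|_\Gamma=\beta$. The maximum principle \cite[Theorem 9.1]{GT} gives $\|y\|_\infty\le\|\beta\|_\infty$. Since $\G_1\beta=y+c_*\G_0y$, we get $\|\G_1\beta\|_0\lesssim h^3$. Hence $\|S_h\G_1\beta\|_{1/2}\lesssim h^{9/4+3/8}\le h^{5/2}$.

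For the third term we use that $\G_0:L^p\to W^{2,p}$ is bounded for $1<p\le2$. This follows from \cite[Theorem 9.15]{GT} and the Fredholm alternative, since by bootstrapping the Dirichlet kernel does not depend on $p$. Integrating by parts in the Fourier integral gives $|I(F\psi_\xi)|\lesssim(1+|\xi|)^{-2}\|F\|_{L^p}$. Thus $\|\psi_\xi\|_{L^{2q}}\lesssim(1+|\xi|)^{-2}$ for $q=k/\eta$. By Minkowski's inequality, $x\mapsto\|\Psi(x)\|_{1/2}^2$ has $L^q$ norm $O(\K_{3/2})$. Given $\hu$, the sum $\Xi$ has mean $S_h\G_0r$. By H\"older's inequality, its variance in $H^{1/2}$ is
\[
\lesssim N^{-1}\int_\Omega r^2\|\Psi\|_{1/2}^2\lesssim N^{-1}\K_{3/2}\|r\|_0^{2-2/q}\|r\|_\infty^{2/q}.
\]
Now $\E\|r\|_0\lesssim h$ and $\|r\|_\infty\lesssim h^{3-k}$. So the third term has expected norm $\lesssim h^{1-\eta}(\K_{3/2}/N)^{1/2}\lesssim h^{\nu(1/2)}$, by \eqref{NM}.
\end{proof}

\subsection{Lower bounds}
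The sample bounds below use Bakhvalov's averaging argument \cite{No}. The width bound uses a counting argument of the kind found in \cite{Ya}.

\begin{theorem}\label{lower}
Let $s\ge2$ and $\frac12\le t\le2$. Consider any algorithm, possibly randomized and adaptive, that knows $\A$ and $e$ and uses at most $N$ values of $f$ and $M$ values of $g$. Suppose its expected $H^t$ error is at most $\epsilon$ whenever $\|u^*\|_s\le1$.

(a) $\epsilon\gtrsim N^{-(s-t)/d}$.

(b) Under Assumption \ref{A2} and for $s\le4$, also $\epsilon\gtrsim N^{-\nu(t)/d}$ and $\epsilon\gtrsim M^{-(s-t)/(d-1)}$.

(c) If the output lies in $\NN(\D,\W)$, with $\D$ any fixed depth and $\W\ge2$, then $\epsilon\gtrsim(\W^2\log\W)^{-(s-t)/d}$.

For integer $s$, (a) and (c) remain true for the unit ball of $C^s(\bar\Omega)$.
\end{theorem}
\begin{proof}
Suppose that $u_\sigma=\sum_{i=1}^n\sigma_iu_i$ lies in the unit ball for all $\sigma\in\{\pm1\}^n$. Suppose also that each point value of the data involves at most one sign, and that at most $n/2$ of the evaluations involve any. Draw $\sigma$ uniformly. Given the observations and the randomness of the algorithm, a set $T$ of at least $n/2$ signs remains independent and uniform. By symmetry and the Khintchine--Kahane inequality in the Hilbert space $H^t$,
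\begin{equation}\label{bak}
\epsilon\ge\E\Big\|\sum_{i\in T}\sigma_iu_i\Big\|_t\gtrsim\sqrt n\,\min_i\|u_i\|_t .
\end{equation}
Fix a smooth $\psi\ge0$, supported in the unit ball and equal to one on the ball of radius $\frac12$. Put $\psi_i=\psi((\cdot-x_i)/\ell)$, where the $x_i$ are $10\ell$-separated and $\ell$ is small. Below, $c_1>0$ is a small constant.

(a) Take $n\asymp\ell^{-d}$ points in a fixed ball compactly contained in $\Omega$, with $2N\le n\lesssim N$. Disjointness of the supports, scaling and interpolation give $\|\sum_i\sigma_i\psi_i\|_b\lesssim\ell^{-b}$ and $\|\psi_i\|_b\asymp\ell^{d/2-b}$ for $b\ge0$. The first bound also holds in $C^b$ for integer $b$. Apply \eqref{bak} with $u_i=c_1\ell^s\psi_i$.

(b) With the same bumps, let $u_i=c_1\ell^{s-2}\G_0\psi_i$. These are admissible by \eqref{iso}. Fix $z\in C_c^\infty(\Omega)$ equal to one on all the supports. Then $I(u_i\A^*z)=c_1\ell^{s-2}I\psi_i$, so $\|u_i\|_t\gtrsim\ell^{s-2+d}$. Now \eqref{bak} gives $\epsilon\gtrsim\ell^{s-2+d/2}$. With (a), this proves the first bound.

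For the second, take $n\asymp\ell^{1-d}$ points on $\Gamma$ with $2M\le n\lesssim M$, and let $u_i=c_1\ell^{s-1/2}\G_1(\psi_i|_\Gamma)$. Then $f=0$, and the $u_\sigma$ are admissible by \eqref{iso}. For $b=2,3$,
\[
\|\G_1(\psi_i|_\Gamma)\|_b\asymp|\psi_i|_{b-1/2}\asymp\ell^{d/2-b}.
\]
Interpolating $H^2$ between $H^t$ and $H^3$ gives $\|\G_1(\psi_i|_\Gamma)\|_t\gtrsim\ell^{d/2-t}$. So \eqref{bak} yields $\epsilon\gtrsim\ell^{s-t}$.

(c) Use the family from (a), with $n\asymp\ell^{-d}$ to be chosen. For each $\sigma$ there is $\phi_\sigma\in\NN(\D,\W)$ with $\|\phi_\sigma-u_\sigma\|_t\le\epsilon$. With $\mathbf e_1$ the first coordinate vector, let
\[
\mathsf Dv(x)=v(x)-2v(x+2\ell\mathbf e_1)+v(x+4\ell\mathbf e_1).
\]
For $|y|\le\ell/2$ we have $\mathsf Du_\sigma(x_i+y)=c_1\ell^s\sigma_i$. By Plancherel's theorem,
\[
\sum_i\int_{|y|\le\ell/2}|\mathsf D(\phi_\sigma-u_\sigma)(x_i+y)|^2dy\lesssim\ell^{2t}\epsilon^2 .
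\]
Suppose that $\epsilon\le c_2\ell^{s-t}$ with $c_2$ small. Averaging over $y$ and $\sigma$, we find one $y$ such that, for at least half of all $\sigma$, we have $\sigma_i\mathsf D\phi_\sigma(x_i+y)>0$ for at least $9n/10$ indices $i$. A Hamming ball of radius $n/10$ has at most $2^{n/2}$ elements. So the vectors $(\mathsf D\phi_\sigma(x_i+y))_i$ have at least $2^{n/2-1}$ sign patterns. This contradicts Lemma \ref{count} when $n$ is a large constant multiple of $\W^2\log\W$. For such $n$ we conclude that $\epsilon>c_2\ell^{s-t}$.
\end{proof}

\begin{remark}
Random points are essential. Under the hypotheses of Theorem \ref{lower}(b), run a deterministic algorithm on zero data, and let $u$ be the sum of those $u_i=c_1\ell^{s-2}\G_0\psi_i$ whose bumps it misses. It cannot distinguish $u$ from $-u$, and testing with $\A^*z$ gives $\|u\|_0\gtrsim N^{-(s-2)/d}$. For $s=3$ it therefore needs at least of order $\epsilon^{-d}$ points, in agreement with \cite{BDPS}. The minimax lower bound of \cite{Lu}, discussed in \cite{J}, concerns noisy values of $f$ and does not apply to the exact data in \eqref{loss}.
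\end{remark}

\begin{remark}
Theorem \ref{main}(ii) changes the estimator of \cite{J} in four ways: the boundary weight, the calibrated interior weights, a larger fixed depth, and an $H^k$ constraint in place of the $C^2$ constraint. The last is a real restriction, because a generic $\mathrm{ReLU}^3$ network does not belong to $H^4$. Theorem \ref{c2} needs neither calibration nor the $H^k$ constraint. However, its sample exponent does not match the lower bound, and its set of good widths may depend on $u^*$. For $d=2$ and $t<1$ we have shown optimality only for $N$.
\end{remark}

\section{Conclusion}\label{s6}
For $d\ge3$ and $C^2$ coefficients, suitably weighted and constrained PINNs attain the optimal exponents in the interior sample size, the boundary sample size and the width at the same time. For the smoothness and error norm considered in \cite{J}, the sample exponent falls from $2d+4$ to $2d/5$, and the width exponent from $d$ to $d/5$. It remains open whether equal weights and a $C^2$ constraint alone reach the exponent $2d/5$, and whether the correction step can be omitted for continuous coefficients. The optimization error and the dependence of the constants on $d$ and $\delta$ are also left for future work.

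\end{document}
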